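# Integrated Least Error Bounds for Systems of Linear Inequalities Can Be Exponentially Large

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_t$ be the solution set of a consistent system of $m$ linear inequalities after each right-hand side is increased by $t\geqslant0$. Let $\tau_*(t)$ be the least error bound of the relaxed system. Every point of $S_T$ lies within $\int_0^T\tau_*(t)\,dt$ of $S_0$. We prove that this integral exceeds the true largest distance by a factor of at most $2^m$. For all large $m$ we construct systems for which the factor is at least $2^{cm}$, where $c>0$ is an absolute constant. They have unit normals in a Euclidean space of dimension at most $m$. On the same systems, continuous steepest descent for the maximal residual or for the least squares residual travels at least $2^{cm}$ times the initial distance to $S_0$. Such systems are necessarily extremely ill-conditioned.

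**Mathematics Subject Classifications (2020).** 90C05, 90C25, 49J52, 52B11.

**Key words.** system of linear inequalities, least error bound, steepest descent, path length, extended formulation.

## 1. Introduction

Let $a_1^*,\ldots,a_m^*$ be continuous linear functionals on a normed space $E$, let $c_1,\ldots,c_m\in R$, and put $I=\{1,\ldots,m\}$. We study the system
$$\langle a_i^*,x\rangle\leqslant c_i,\quad i\in I, \tag{1}$$
through its residual and its relaxations,
$$\phi(x):=\max_{i\in I}(\langle a_i^*,x\rangle-c_i),\qquad S_t:=\{x\in E:\phi(x)\leqslant t\}.$$
The solution set $S:=S_0$ is assumed to be neither empty nor all of $E$. Hoffman's theorem [10] gives the finiteness of the least error bounds
$$\tau_*(t):=\sup\left\{\frac{\operatorname{dist}(x,S_t)}{\phi(x)-t}:x\notin S_t\right\},\quad t\geqslant0.$$
We write $\tau_*$ for $\tau_*(0)$. Zheng and Ng [16] expressed this constant as a maximum over finitely many subsystems (Theorem A below). Their proof follows the vertices of $S_t$ as $t\downarrow0$. For the constant that is uniform in the right-hand side, see Peña, Vera and Zuluaga [13].

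The estimate $\operatorname{dist}(x,S)\leqslant\tau_*[\phi(x)]_+$ is the best linear one. It can be improved by applying the formula of [16] at every level between $0$ and $\phi(x)$. This gives
$$\operatorname{dist}(x,S)\leqslant\Psi([\phi(x)]_+),\qquad\Psi(T):=\int_0^T\tau_*(t)\,dt. \tag{2}$$
The limit of all such improvements is
$$\delta(T):=\sup\{\operatorname{dist}(x,S):x\in S_T\}.$$
For example, let $E=R$ and $\phi(x)=\max\{x,-x/4,-4x-15\}$. Then $\tau_*(t)=4$ for $t<1$ and $\tau_*(t)=1$ for $t\geqslant1$. At $T=5$ the linear estimate is $20$, while $\Psi(5)=8$ and $\delta(5)=5$.

How large can $\Psi(T)/\delta(T)$ be for $m$ inequalities? The formula of [16] easily gives the bound $2^m$. We show that this is optimal up to a constant factor in the exponent. Thus even exact knowledge of the least error bound at every level can lead, through (2), to an exponential overestimate of the distance.

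The function $\Psi$ is known in another form. By the slope characterization of error bounds (Azé and Corvellec [3]), it is the smallest concave desingularizing function in the Kurdyka–Łojasiewicz inequality for $[\phi]_+$, called the exact modulus by Wang and Wang [14]. Bolte, Daniilidis, Ley and Mazet [6] constructed a smooth convex function on the plane for which the corresponding integral diverges. Polyhedral approximation of that example cannot give our result, because in fixed dimension the ratio is polynomial in $m$ (Theorem 2.2).

We obtain the lower bound by forcing steepest descent to follow a long path. For convex functions on $R^d$, Manselli and Pucci [12] bounded the length of such a path by $d^{O(d)}$ times the initial distance to the minimizers. Gupta, Balakrishnan and Ramdas [9] proved a lower bound of order $\sqrt d$ and showed that this order is exact for convex quadratics. In particular, least squares descent for $m$ linear *equations* travels $O(\sqrt m)$ times the initial distance. We show that for $m$ linear *inequalities* the factor can be $2^{cm}$.

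For general convex functions, we recall an informal announcement by S. Bubeck of an exponential lower bound in the dimension. We have no published reference for it, and we claim no novelty for growth in the dimension alone. The difficulty addressed here is to produce exponentially many turns, of exponential total length, with linearly many affine pieces. Paths with exponentially many *segments* are well known in linear and parametric programming (see [5, 8]), but counting segments gives no lower bound on length. We know of no earlier superpolynomial lower bound in $m$ for either the length or $\Psi/\delta$.

Several ideas in the proof come from elsewhere. We pass from a nonnegative factorization to a system of inequalities as Yannakakis [15] does. Formulations of logarithmic size built by repeated reflection go back to Ben-Tal and Nemirovski [4] and Kaibel and Pashkovich [11]. Rapidly separated levels are used in [6], and doubly exponential scales in the central path example of Allamigeon, Benchimol, Gaubert and Joswig [1]. The reduction of our curve to a bounded number of quantities was suggested by the vertical curves of Antonelli and Young [2]. No result of these papers is needed below.

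## 2. Main Results

For nonempty $D\subset I$ let
$$\gamma_D:=\min\Big\{\Big\|\sum_{i\in D}\alpha_ia_i^*\Big\|:\alpha_i\geqslant0,\ \sum_{i\in D}\alpha_i=1\Big\}.$$
These numbers do not depend on the right-hand side of (1). We use two known results.

**THEOREM A** ([16, Theorem 2.3]). *If $\emptyset\neq S\neq E$, then $\tau_*=\max\{1/\gamma_D:D\in\mathcal W(I)\}$. Here $\mathcal W(I)$ is a family, depending on the system, of sets $D\subset I$ for which $\{a_i^*:i\in D\}$ is a basis of $\operatorname{span}\{a_i^*:i\in I\}$.*

**THEOREM B** ([7, Chapter III]). *Let $F$ be a finite convex function on a finite-dimensional Euclidean space $E$, with minimum value $0$. For each $x\in E$ there is a unique locally Lipschitz curve $X:[0,\infty)\to E$ such that $X(0)=x$ and $X'(u)\in-\partial F(X(u))$ almost everywhere. For almost every $u$, the vector $-X'(u)$ is the element of least norm in $\partial F(X(u))$, and $(F\circ X)'(u)=-\|X'(u)\|^2$. Moreover, $F(X(u))\to0$ as $u\to\infty$.*

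We denote the length of this curve by $\operatorname{len}(F,x)$. The subgradient inequality gives, for every $z\in E$,
$$\frac{d}{du}\|X(u)-z\|^2\leqslant2\big(F(z)-F(X(u))\big)\quad\text{almost everywhere}. \tag{3}$$

**THEOREM 2.1.** *Let $n\geqslant1$ and $m=10^7n$. There exist a Euclidean space $E$ of dimension at most $m$, a consistent system* (1) *with $\|a_i^*\|=1$ for all $i$, a number $T>0$ and a point $\bar x\in S_T$ with the following properties.*

(i) $\operatorname{diam}S_T\leqslant10$. *In particular, $\delta(T)\leqslant10$ and $\operatorname{dist}(\bar x,S)\leqslant10$.*

(ii) $\Psi(T)\geqslant\frac12(6/5)^n$.

(iii) *If $\Phi$ is convex, $[\phi]_+\leqslant\Phi\leqslant m[\phi]_+$ and $\kappa\geqslant1$, then $\operatorname{len}(\Phi^\kappa,\bar x)\geqslant\frac12(6/5)^n$.*

In (iii), $\Phi$ may be any $l_p$-norm of the vector of violations. So (iii) applies both to $[\phi]_+$ and to the continuously differentiable function $\sum_i[\langle a_i^*,x\rangle-c_i]_+^2$. Section 3 is devoted to the proof. We first establish the matching upper bounds, starting from three standard consequences of convexity.

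**LEMMA 2.1.** (i) *The function $\tau_*(\cdot)$ is nonincreasing.*

(ii) *If $0\leqslant t\leqslant t'$ and $x\in S_{t'}$, then $\operatorname{dist}(x,S_t)\leqslant\Psi(t')-\Psi(t)$.*

(iii) *$t\,\tau_*(t)\leqslant\delta(t)$ for $t>0$.*

*Proof.* Let $0\leqslant t<t'<\phi(x)$. Moving from $x$ towards any point of $S_t$, we reach $S_{t'}$ within the fraction $(\phi(x)-t')/(\phi(x)-t)$ of the way. Hence
$$\frac{\operatorname{dist}(x,S_{t'})}{\phi(x)-t'}\leqslant\frac{\operatorname{dist}(x,S_t)}{\phi(x)-t}, \tag{4}$$
which gives (i).

For a partition $t=t_0<\cdots<t_k=t'$, each point of $S_{t_i}$ is within $\tau_*(t_{i-1})(t_i-t_{i-1})$ of $S_{t_{i-1}}$. Summing and refining the partition gives (ii).

Finally, let $x\notin S_t$ and $d=\operatorname{dist}(x,S_t)$. By (4) for the levels $0$ and $t$, we have $d/(\phi(x)-t)\leqslant(d+\delta(t))/\phi(x)$. This rearranges to $td\leqslant(\phi(x)-t)\delta(t)$, proving (iii). □

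**THEOREM 2.2.** *Let $r=\dim\operatorname{span}\{a_i^*:i\in I\}$ and $a=\max_i\|a_i^*\|$. For every $T>0$,*
$$\delta(T)\leqslant\Psi(T)\leqslant\min\left\{\binom mr,\ 1+\ln(a\tau_*)\right\}\delta(T).$$
*If $E$ is a finite-dimensional Euclidean space, then for every $x\in E$,*
$$\operatorname{len}([\phi]_+,x)\leqslant\min\{2^m,\ 1+\ln(a\tau_*)\}\operatorname{dist}(x,S).$$

*Proof.* Since $\phi\leqslant a\operatorname{dist}(\cdot,S)$, we have $a\tau_*\geqslant1$. Suppose that a positive measurable function $f$ on $(0,T]$ takes at most $\nu$ values, that $f(t)\leqslant\min\{\tau_*,d/t\}$, and that $T\leqslant ad$. Then
$$\int_0^Tf(t)\,dt\leqslant\min\{\nu,\ 1+\ln(a\tau_*)\}\,d. \tag{5}$$
Indeed, a value $\tau$ is taken only on $(0,d/\tau]$, so it contributes at most $d$. The other bound follows by integrating $\min\{\tau_*,d/t\}$ over $(0,ad]$.

By Theorem A, $\tau_*(\cdot)$ takes at most $\binom mr$ values. Also $T\leqslant a\delta(T)$, because $\phi$ takes the value $T$. The first assertion now follows from Lemma 2.1 and (5) with $d=\delta(T)$.

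For the second, let $x\notin S$ and $d=\operatorname{dist}(x,S)$, and let $X$ be the curve of Theorem B for $[\phi]_+$. At a point $X(u)$ with $\phi(X(u))=t>0$, the least norm of a subgradient is $\gamma_D$, where $D$ is the set of active indices. The subgradient inequality and (3) give
$$t\leqslant\gamma_D\operatorname{dist}(X(u),S)\leqslant\gamma_D\min\{\tau_*t,\ d\}.$$
Parametrizing the curve by $t$, we see that its length is $\int_0^{\phi(x)}dt/\gamma_D$. Apply (5) with $\nu=2^m$. □

The logarithmic estimate is in essence that of [6, Theorem 30].

**COROLLARY 2.1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $m$, the following two suprema lie between $2^{cm}$ and $2^m$:*

(i) *the supremum of $\Psi(T)/\delta(T)$ over $T>0$ and over systems of $m$ inequalities with $\emptyset\ne S\ne E$, in any given normed space $E$ of dimension at least $m$;*

(ii) *the supremum of $\operatorname{len}([\phi]_+,x)/\operatorname{dist}(x,S)$ over $x\notin S$ and over such systems in the Euclidean space $R^m$.*

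*Proof.* The upper bounds are contained in Theorem 2.2. For the lower bounds take $n=\lfloor m/10^7\rfloor$ in Theorem 2.1, and repeat inequalities until there are $m$ of them. Call the resulting Euclidean space $E_0$. Adding unused coordinates gives (ii).

For (i), take a quotient of $E$ of dimension $\dim E_0$. By John's theorem it can be identified with $E_0$ so that the quotient norm lies between the Euclidean norm and $\sqrt m$ times that norm. Pull the system back to $E$. Distances to the sets $S_t$ are then multiplied by factors between $1$ and $\sqrt m$. Hence $\Psi(T)/\delta(T)\geqslant(6/5)^n/(20\sqrt m)$. □

The next consequence shows that exponentially many subsystems in Theorem A can be decisive, at well separated scales, along a single ray of right-hand sides.

**COROLLARY 2.2.** *For the system of Theorem 2.1, the function $\tau_*(\cdot)$ takes at least $(6/5)^n/80$ values of which any two differ by a factor greater than $2$. Moreover, $\tau_*\geqslant\exp((6/5)^n/20-1)$.*

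*Proof.* By Lemma 2.1(iii), the levels $t\leqslant T$ with $2^i\leqslant\tau_*(t)<2^{i+1}$ satisfy $t\leqslant10\cdot2^{-i}$. They therefore contribute at most $20$ to $\Psi(T)$. So at least $(6/5)^n/40$ integers $i$ occur, and at least half of them have the same parity. The last assertion follows from Theorem 2.2. □

*Remark.* By Theorem 2.2, exponential ratios require $a\tau_*$ to be doubly exponential in $m$. Theorem 2.1 thus excludes bounds polynomial in $m$ alone, and is compatible with bounds polynomial in the bit length of rational data. We have not optimized the constant $10^7$, and we do not determine the best base of the exponential.

## 3. Proof of Theorem 2.1

We first construct a long zigzag curve which lies, at each of its points, behind the hyperplane normal to it there (Lemmas 3.1 and 3.2). Next we derive exponentially many of these half-space conditions, up to a small error, from $O(n)$ inequalities (Lemmas 3.3 and 3.4). Finally we show that descent must follow the curve (Lemma 3.5).

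Fix
$$b=10^5,\qquad g=10^3,\qquad\theta=\tfrac1{20},\qquad q=30,\qquad\rho=\theta q=\tfrac32 .$$
An *interval of level $j$* is an interval $((k-1)b^{-j},kb^{-j}]$ with $k\in\{1,\ldots,b^j\}$. Each interval of level $j-1$ is the *parent* of $b$ intervals of level $j$. These are its *children*, numbered $0,\ldots,b-1$ from left to right. Put $d_j(r):=\operatorname{dist}(r,b^{-j}\mathbb Z)$.

Let $\chi(a)=(-1)^a$ for $g\leqslant a<b-g$, and let $\chi(a)=0$ otherwise. Define step functions on $(0,1]$ as follows. Put $\sigma_0=1$. For $1\leqslant j\leqslant n$, put
$$\sigma_j=-\chi(a)\,\sigma_{j-1}\quad\text{on child }a\text{ of each interval of level }j-1.$$
For $j>n$ put $\sigma_j=0$. Note that $\sigma_l(r)\ne0$ implies $\sigma_j(r)\neq0$ for all $j<l$. Let
$$W_j(r):=\int_0^r\sigma_j,\qquad W:=(W_0,\ldots,W_n),\qquad v:=(\sigma_0,\ldots,\sigma_n).$$
Until the end of the proof of Lemma 3.2, the summation indices $i$ and $l$ lie in $\{0,\ldots,n\}$.

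Equip $R^{n+1}$ with the inner product
$$\langle x,x'\rangle:=2x_0x_0'+\sum_{i,l}\Gamma_{il}x_ix_l',\qquad\Gamma_{il}:=\theta^{\max(i,l)}q^{\min(i,l)}.$$
We have $\Gamma_{il}=\rho^{(i+l)/2}(\theta/\sqrt\rho)^{|i-l|}$ and $2\sum_{k\geqslant1}\theta^k<1/9$. Diagonal dominance therefore gives
$$\tfrac12\sum_i\rho^ix_i^2\leqslant\|x\|^2\leqslant4\sum_i\rho^ix_i^2,\qquad\text{and so}\qquad\|v(s)\|^2\leqslant12\rho^n. \tag{6}$$
Since also $\Gamma_{il}=\rho^{\min(i,l)}\theta^{|i-l|}$, the numbers $P_l(s):=\sum_i\Gamma_{il}\sigma_i(s)$ satisfy
$$|P_l(s)-\rho^l\sigma_l(s)|\leqslant\rho^l/9. \tag{7}$$
Finally, put
$$Y_i:=\sum_{l>i}(\theta^iq^l-\theta^lq^i)W_l .$$
The coefficient of $W_l$ in this sum lies between $0$ and $\theta^iq^l$.

**LEMMA 3.1.** (i) *For $1\leqslant j\leqslant n$ we have $|W_j|\leqslant b^{-j}$ and $\sigma_{j-1}W_j=-|W_j|$. If $\sigma_j(r)\neq0$, then $|W_j(r)|\geqslant d_j(r)$.*

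(ii) *For $j\geqslant0$ and $0<\mu\leqslant q$ we have $\sum_{l>j}\mu^l|W_l|\leqslant2\mu^{j+1}d_j/g$.*

(iii) *For $0\leqslant i\leqslant n$ we have $\sigma_iY_i=-|Y_i|$.*

*Proof.* The nonzero values of $\chi$ alternate, beginning with $1$ and ending with $-1$. So on an interval of level $j-1$, the function $W_j$ is $-\sigma_{j-1}$ times a row of adjacent tents of height $b^{-j}$. It vanishes on the first $g$ and the last $g$ children. This proves (i).

If $l>j$ and $W_l(r)\neq0$, then $\sigma_{j+1}(r)\neq0$, and hence $d_j(r)\geqslant gb^{-j-1}$. Thus $|W_l|\leqslant b^{j+1-l}d_j/g$ everywhere. Summing a geometric series gives (ii).

For (iii) we may assume $i<n$. If $\sigma_i(r)=0$, then $Y_i(r)=0$. Otherwise, by (i), it suffices to show that the term with $l=i+1$ dominates the rest of $Y_i(r)$. Its coefficient is $\rho^i(q-\theta)\geqslant29\rho^i$. If some later term is nonzero, then $\sigma_{i+1}(r)\neq0$. By (ii) and (i), the later terms then have total absolute value at most
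$$2\theta^iq^{i+2}d_{i+1}(r)/g\leqslant2\rho^i|W_{i+1}(r)|.\qquad\square$$

The half-space conditions are expressed by the functions
$$\ell_s(r):=\langle v(s),W(s)-W(r)\rangle,\qquad r,s\in(0,1].$$
Put $A(s):=\sum_i\theta^i\sigma_i(s)$ and $U:=\sum_lq^lW_l$. The definition of $\Gamma$ gives
$$P_l(s)=A(s)q^l-\sum_{i<l}\sigma_i(s)(\theta^iq^l-\theta^lq^i). \tag{8}$$
Consequently
$$\ell_s=B_s+\sum_i\big(|Y_i|+\sigma_i(s)Y_i\big), \tag{9}$$
where
$$B_s(r):=\langle v(s),W(s)\rangle-2r-A(s)U(r)-\sum_i|Y_i(r)|. \tag{10}$$
The sum in (9) is a nonnegative combination of the $2n$ nonnegative functions $|Y_i|\pm Y_i$, $i<n$. By Lemma 3.1(iii) it vanishes at $r=s$, so $B_s(s)=0$.

The advantage of $B_s$ over $\ell_s$ is that a fixed number of functions describes it at every level.

**LEMMA 3.2.** *Let $j\geqslant1$, and write $\bar\xi=b^{-j}-\xi$ for $\xi\in(0,b^{-j}]$. There are functions $f_1,f_2,f_3$ of $\xi$, depending only on $j$ and $n$, with $|f_k|\leqslant\bar\xi$ and the following property. Let $J=(r_0,r_0+b^{-j}]$ be an interval of level $j$ whose parent contains $s$. Then $\xi\mapsto B_s(r_0+\xi)$ is a linear combination of the eight nonnegative functions*
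$$\xi,\quad\bar\xi,\quad\bar\xi\pm f_1,\quad\bar\xi\pm f_2,\quad\bar\xi\pm f_3. \tag{11}$$
*If $s>r_0+b^{-j}$, the coefficients can be chosen nonnegative.*

*Proof.* Put
$$U_j=\sum_{l>j}q^lW_l,\qquad V_j=\sum_{l>j}\theta^lW_l,\qquad Z_j=\sum_{i>j}|Y_i|.$$
For $i\leqslant j$, write $\sigma_i(J)$ for the constant value of $\sigma_i$ on $J$. Then $\sigma_i(J)=\sigma_i(s)$ for $i<j$.

In (10), replace $|Y_i|$ by $-\sigma_i(J)Y_i$ for $i\leqslant j$, and separate the terms $W_l(r)$ with $l\leqslant j$ from those with $l>j$. Using (8), we obtain on $J$
$$B_s=L-\alpha U_j-\beta V_j-Z_j, \tag{12}$$
where
$$\alpha=A(s)-\sum_{i\leqslant j}\theta^i\sigma_i(J),\qquad\beta=\sum_{i\leqslant j}q^i\sigma_i(J),$$
$$L(r)=2(s-r)+\sum_{l\leqslant j}P_l(s)\big(W_l(s)-W_l(r)\big)+\sum_{l>j}P_l(s)W_l(s).$$
The function $L$ is affine on $J$, and $|\alpha|\leqslant3\theta^j$, $|\beta|\leqslant2q^j$.

For $l>j$, the function $W_l(r_0+\xi)$ is $\sigma_j(J)$ times a function of $\xi$ that does not depend on $J$. If $j<n$, define $f_1,f_2,f_3$ as the values at $r_0+\xi$ of
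$$10\,U_j/q^j,\qquad100\,V_j/\theta^j,\qquad100\,Z_j/\rho^j,$$
computed on any interval of level $j$ on which $\sigma_j=1$. If $j\geqslant n$, let them be zero. Lemma 3.1(ii) gives
$$|U_j|\leqslant0.06\,q^jd_j,\qquad|V_j|\leqslant10^{-4}\theta^jd_j,\qquad Z_j\leqslant\sum_{i>j}\theta^i\cdot0.06\,q^jd_j\leqslant0.01\rho^jd_j .$$
Hence $|f_k|\leqslant\bar\xi$. Now (12) reads
$$B_s=L+\lambda_1f_1+\lambda_2f_2+\lambda_3f_3,\qquad|\lambda_1|+|\lambda_2|+|\lambda_3|\leqslant0.33\rho^j. \tag{13}$$
Every affine function of $\xi$ is a combination of $\xi$ and $\bar\xi$, and the coefficients are nonnegative if the function is. The first assertion follows.

Now let $s>r_0+b^{-j}$ and $r=r_0+\xi\in J$. Suppose first that $\sigma_{j-1}(s)=0$. Then $v$ is constant on the parent of $J$, and $W_l$ vanishes there for $l\geqslant j$. Hence $B_s(r)=\|v(s)\|^2(s-r)$, which is affine and nonnegative.

Suppose instead that $\sigma_{j-1}(s)\neq0$. For $l<j$ we then have $\sigma_l(s)=\pm1$ and $W_l(s)-W_l(r)=\sigma_l(s)(s-r)$. Also $|W_j(s)-W_j(r)|\leqslant s-r$ and $d_j(s)\leqslant s-r$. Using (7), Lemma 3.1(ii) and the identity $2+\sum_{l<j}\rho^l=2\rho^j$, we get
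$$L(r)\geqslant\Big(\frac{16}9-\frac{10}9-\frac{10}9\cdot\frac{2\rho}{g}\Big)\rho^j(s-r)\geqslant\frac12\rho^j\bar\xi .$$
By (13), $L-\sum_k|\lambda_k|\bar\xi$ is a nonnegative affine function. Since
$$B_s=\Big(L-\sum_k|\lambda_k|\bar\xi\Big)+\sum_k|\lambda_k|\big(\bar\xi+\operatorname{sgn}(\lambda_k)f_k\big),$$
the second assertion follows. □

Let $N:=b^{3n}$, $s_k:=k/N$ and $\Omega:=\{s_1,\ldots,s_N\}$. For a finite set $\Pi$ of functions, $\operatorname{cone}\Pi$ denotes the set of their nonnegative linear combinations. The next lemma supplies the function $\omega$ that will become the residual along the curve.

**LEMMA 3.3.** *For every $\varepsilon>0$ there exist a positive, strictly increasing function $\omega$ on $\Omega$ and a set $\Pi$ of at most $1+30bn$ nonnegative functions on $\Omega$ such that*
$$B_s+\varepsilon\Big(1+\frac{\omega}{\omega(s)}\Big)\in\operatorname{cone}\Pi\quad\text{for all }s\in\Omega.$$

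*Proof.* For $0\leqslant j\leqslant3n$ let $\Omega_j=\Omega\cap(0,b^{-j}]$. If $s\in\Omega$ lies in the interval $(r_0,r_0+b^{-j}]$ of level $j$, put
$$s^{(j)}=s-r_0,\qquad B_s^j(\xi)=B_s(r_0+\xi)\quad(\xi\in\Omega_j).$$
We prove the following statement by downward induction on $j$. The case $j=0$ is the lemma.

> For every $\varepsilon>0$ there are a positive, strictly increasing $\omega$ on $\Omega_j$ and a set $\Pi$ of at most $1+10b(3n-j)$ nonnegative functions on $\Omega_j$ such that $B_s^j+\varepsilon(1+\omega/\omega(s^{(j)}))\in\operatorname{cone}\Pi$ for all $s\in\Omega$.

For $j=3n$, the set $\Omega_j$ is a single point and $B_s^j=B_s(s)=0$. Take $\omega=1$ and $\Pi=\{1\}$.

Assume the statement for some $j\geqslant1$, and apply it with $\varepsilon/2$. This gives $\omega$ and $\Pi$ such that
$$G_s:=B_s^j+\frac\varepsilon2\Big(1+\frac{\omega}{\omega(s^{(j)})}\Big)\in\operatorname{cone}\Pi\quad\text{for all }s\in\Omega.$$
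Let $\mathcal G$ consist of the eight functions (11), restricted to $\Omega_j$, and the two positive functions
$$\omega-\tfrac12\min\omega,\qquad2\max\omega-\omega .$$
Let $\mathcal F=\operatorname{span}\mathcal G$.

The constant $1=b^j(\xi+\bar\xi)$ is a combination of the functions (11) with all coefficients positive. It is also a positive multiple of the sum of the two added functions. Thus $1$, and hence also $\omega=(\omega-\frac12\min\omega)+\frac12\min\omega$, is a combination of all ten functions with positive coefficients. It follows that
$$1\text{ and }\omega\text{ are interior points of }\operatorname{cone}\mathcal G\text{ in }\mathcal F. \tag{14}$$
By Lemma 3.2, $G_s\in\mathcal F$.

Write the points of $\Omega_{j-1}$ as pairs $(a,\xi)$, standing for $ab^{-j}+\xi$, where $0\leqslant a<b$ and $\xi\in\Omega_j$. For a large number $K$ put
$$\omega'(a,\xi):=K^{2a}\omega(\xi).$$
This function is strictly increasing once $K$ is large. Let $\Pi'$ consist of

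- the functions $(a,\xi)\mapsto K^a\pi(\xi)$, for $\pi\in\Pi$;
- the $10b$ functions that equal a member of $\mathcal G$ for one value of $a$ and vanish for all other values.

Fix $s\in\Omega$, write $s^{(j-1)}=(a_0,s^{(j)})$, and put
$$H(a,\xi):=B_s^{j-1}(a,\xi)+\varepsilon\Big(1+\frac{\omega'(a,\xi)}{\omega'(s^{(j-1)})}\Big)-K^{a-a_0}G_s(\xi).$$
The subtracted function belongs to $\operatorname{cone}\Pi'$. It is therefore enough to show that $H(a,\cdot)\in\operatorname{cone}\mathcal G$ for every $a$. By Lemma 3.2, each $H(a,\cdot)$ lies in $\mathcal F$. There are three cases.

If $a=a_0$, then $H(a,\cdot)=\frac\varepsilon2(1+\omega/\omega(s^{(j)}))$, which is in $\operatorname{cone}\mathcal G$.

If $a<a_0$, then $B_s^{j-1}(a,\cdot)\in\operatorname{cone}\mathcal G$ by Lemma 3.2. The difference $H(a,\cdot)-B_s^{j-1}(a,\cdot)$ tends in $\mathcal F$ to the constant $\varepsilon$ as $K\to\infty$. By (14), it lies in $\operatorname{cone}\mathcal G$ for large $K$.

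If $a>a_0$, then $K^{-2(a-a_0)}H(a,\cdot)$ tends in $\mathcal F$ to $\varepsilon\omega/\omega(s^{(j)})$, and (14) applies again.

There are only finitely many pairs $(s,a)$, so one value of $K$ serves for all of them. This completes the induction. □

**LEMMA 3.4.** *Let $m=10^7n$. There exist a Euclidean space $E$ of dimension at most $m$, a system* (1) *with unit normals, and points $z_1,\ldots,z_N\in E$ with the following properties, where $t_k:=\phi(z_k)$ and $T:=mt_N$.*

(i) $0=t_1<t_2<\cdots<t_N$ *and* $\operatorname{diam}S_T\leqslant10$.

(ii) $\|z_k-z_{k'}\|\geqslant\|W(s_k)-W(s_{k'})\|$ *for all $k,k'$, and* $\|z_k-z_{k-1}\|^2\leqslant13\rho^n/N^2$ *for $k\geqslant2$.*

(iii) *If $k\geqslant2$ and $\phi(z)\leqslant mt_k$, then* $\langle z_k-z_{k-1},z-z_k\rangle\leqslant2/N^2$.

*Proof.* Apply Lemma 3.3 with $\varepsilon=1/((m+2)N)$, and write $\omega_k=\omega(s_k)$. Enlarge $\Pi$ by the nonnegative functions
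$$|Y_i|\pm Y_i\ \ (0\leqslant i<n),\qquad b^{-j}\pm W_j\ \ (0\leqslant j\leqslant n),\qquad\omega-\omega_1 .$$
There are now at most $30bn+4n+4$ functions. Put $M=m/2-1$ and list them, with repetitions, as $\pi_1,\ldots,\pi_{M-1}$. Choose $\pi_M\geqslant0$ so that $\pi_1+\cdots+\pi_M$ is constant.

Let $p_k=(\pi_1(s_k),\ldots,\pi_M(s_k))$, and let $\mathcal A\subset R^M$ be the affine hull of $p_1,\ldots,p_N$. The coordinates corresponding to $b^{-j}+W_j$ and to $\omega-\omega_1$ define affine maps $x:\mathcal A\to R^{n+1}$ and $\hat\omega:\mathcal A\to R$ with
$$x(p_k)=W(s_k),\qquad\hat\omega(p_k)=\omega_k .$$
By (9) and Lemma 3.3, there are numbers $\lambda_{ki}\geqslant0$ such that
$$\langle v(s_k),W(s_k)-x(y)\rangle+\varepsilon\Big(1+\frac{\hat\omega(y)}{\omega_k}\Big)=\sum_{i=1}^M\lambda_{ki}y_i \tag{15}$$
for $y=p_1,\ldots,p_N$. Both sides are affine in $y$, so (15) holds on all of $\mathcal A$. For the same reason, $\sum_iy_i$ is constant on $\mathcal A$, and the functions $b^{-j}\pm x_j(y)$ are among the coordinates of $y\in\mathcal A$.

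Put $T_0=m(\omega_N-\omega_1)$. Choose $C>0$ so large that
$$T_0/C\leqslant b^{-n}\qquad\text{and}\qquad(T_0/C)\sum_i\lambda_{ki}\leqslant\varepsilon\quad\text{for all }k.$$
On $\mathcal A$ define
$$\psi_0(y)=\hat\omega(y)-\omega_1,\qquad\psi_i(y)=-Cy_i\ \ (1\leqslant i\leqslant M),\qquad\psi=\max_{0\leqslant i\leqslant M}\psi_i .$$
Then $\psi(p_k)=\omega_k-\omega_1$.

The set $Q=\{y\in\mathcal A:\psi(y)\leqslant T_0\}$ contains every $p_k$, and on it each $y_i$ is at least $-T_0/C$. Hence $Q$ is bounded, and $|x_j(y)|\leqslant2b^{-j}$ for $y\in Q$.

If $\psi(y)\leqslant m(\omega_k-\omega_1)$, then $y\in Q$ and $\hat\omega(y)\leqslant m\omega_k$. The right side of (15) is then at least $-\varepsilon$, so
$$\langle v(s_k),x(y)-W(s_k)\rangle\leqslant(m+2)\varepsilon=1/N. \tag{16}$$

Let $|\cdot|$ be the usual norm of $R^M$, and choose $\eta>0$ such that $\eta|y-y'|\leqslant1/N$ for all $y,y'\in Q$. Make $\mathcal A$ a Euclidean space, with origin $p_1$, by setting
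$$\|y-y'\|^2:=\|x(y)-x(y')\|^2+\eta^2|y-y'|^2. \tag{17}$$
By (6),
$$(\operatorname{diam}Q)^2\leqslant64\sum_{j\geqslant0}(\rho/b^2)^j+1\leqslant66 .$$

It remains to normalize the inequalities. Let $E=\mathcal A\times R$ be the orthogonal product. For $\Lambda>\max_i\|\nabla\psi_i\|$, with gradients taken in the metric (17), put
$$\phi(y,w):=\frac1\Lambda\max_{0\leqslant i\leqslant M}\Big(\psi_i(y)+\sqrt{\Lambda^2-\|\nabla\psi_i\|^2}\,|w|\Big).$$
This is the maximum of $2(M+1)=m$ affine functions with gradients of norm one. Moreover,
$$\phi(y,w)\geqslant\phi(y,0)=\psi(y)/\Lambda .$$
Let $z_k=(p_k,0)$. Then $t_k=(\omega_k-\omega_1)/\Lambda$ and $T=T_0/\Lambda$.

If $(y,w)\in S_T$, then $y\in Q$ and
$$\sqrt{\Lambda^2-\|\nabla\psi_0\|^2}\,|w|\leqslant T_0-\psi_0(y).$$
The right side is bounded on $Q$, independently of $\Lambda$. Fix $\Lambda$ so large that this forces $|w|\leqslant1$. Then $(\operatorname{diam}S_T)^2\leqslant70$, which proves (i).

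Since $v$ is constant on $(s_{k-1},s_k]$, we have $W(s_k)-W(s_{k-1})=v(s_k)/N$. So (ii) follows from (6) and (17).

Finally, let $z=(y,w)$ satisfy $\phi(z)\leqslant mt_k$. Then $\psi(y)\leqslant m(\omega_k-\omega_1)$. By (16) and (17),
$$\langle z_k-z_{k-1},z-z_k\rangle\leqslant\frac1N\langle v(s_k),x(y)-W(s_k)\rangle+\eta^2|p_k-p_{k-1}|\,|y-p_k|\leqslant\frac2{N^2}.\qquad\square$$

**LEMMA 3.5.** *In the setting of Lemma 3.4, let $X_2,\ldots,X_N\in E$ satisfy $X_N=z_N$ and, for $3\leqslant k\leqslant N$,*
$$\phi(X_k)\leqslant mt_k,\qquad\|X_{k-1}-z_{k-1}\|\leqslant\|X_k-z_{k-1}\|. \tag{18}$$
*Then $\sum_{k=3}^N\|X_k-X_{k-1}\|\geqslant\frac12(6/5)^n$.*

*Proof.* Put $\Delta_k=\|X_k-z_k\|$. By (18) and Lemma 3.4,
$$\Delta_{k-1}^2\leqslant\Delta_k^2+2\langle X_k-z_k,z_k-z_{k-1}\rangle+\|z_k-z_{k-1}\|^2\leqslant\Delta_k^2+17\rho^n/N^2 .$$
Since $\Delta_N=0$ and $N=b^{3n}$, it follows that
$$\Delta_k\leqslant(17\rho^n/N)^{1/2}\leqslant0.02\,\rho^{n/2}b^{-n}\quad\text{for all }k\geqslant2.$$

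There are $(b-2g)^n=(0.98\,b)^n$ intervals of level $n$ on which $\sigma_n\neq0$. Each has the form $(s_k,s_{k'}]$ with $k\geqslant2$. On each of them $W_n$ changes by $\pm b^{-n}$. By (6) and Lemma 3.4(ii),
$$\|X_{k'}-X_k\|\geqslant\big(2^{-1/2}-0.04\big)\rho^{n/2}b^{-n}\geqslant\tfrac12\rho^{n/2}b^{-n}.$$
These intervals are disjoint, so the sum in the lemma is at least $\frac12(0.98\sqrt\rho)^n$. Finally, $0.98^2\rho=1.4406>(6/5)^2$. □

*The Proof of Theorem 2.1.* Take the system and the number $T$ of Lemma 3.4, and let $\bar x=z_N$. The system is consistent because $\phi(z_1)=0$. Assertion (i) follows from Lemma 3.4(i).

For (ii), put $X_N=z_N$ and let $X_{k-1}$ be the nearest point of $S_{t_{k-1}}$ to $X_k$. The projection onto $S_{t_{k-1}}$ is nonexpansive and fixes $z_{k-1}$, so (18) holds. By Lemma 2.1(ii),
$$\|X_k-X_{k-1}\|\leqslant\Psi(t_k)-\Psi(t_{k-1}).$$
Summing and applying Lemma 3.5 gives $\Psi(T)\geqslant\Psi(t_N)\geqslant\frac12(6/5)^n$.

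For (iii), let $X$ be the curve of Theorem B for $F=\Phi^\kappa$, starting at $\bar x$. For $k\geqslant2$, let $u_k$ be the first time at which $\Phi(X(u))\leqslant mt_k$. This time is finite because $t_k>0$ and $F(X(u))\to0$. Since $\Phi(z_N)\leqslant mt_N$, we have $0=u_N\leqslant u_{N-1}\leqslant\cdots\leqslant u_2$.

Put $X_k=X(u_k)$. Then $\phi(X_k)\leqslant\Phi(X_k)\leqslant mt_k$. For $u_k\leqslant u<u_{k-1}$ we have
$$\Phi(X(u))>mt_{k-1}\geqslant\Phi(z_{k-1}).$$
By (3), $\|X(u)-z_{k-1}\|$ does not increase on this interval. Thus (18) holds, and Lemma 3.5 gives $\operatorname{len}(\Phi^\kappa,\bar x)\geqslant\frac12(6/5)^n$. □
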